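\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sX}{\mathsf X}
\newcommand{\sM}{\mathsf M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Generalized Gibbs ensembles of the discrete KdV equation]{Characterizations of the generalized Gibbs ensembles of the discrete KdV equation via invariance and Markov properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the discrete KdV equation with two distinct positive parameters. We prove that a shift-invariant Gibbs law, with a continuous potential of summable variation, is invariant in time if and only if it is a generalized Gibbs ensemble built from an explicit list of conserved quantities. The potential may have infinite range and need not be differentiable.

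We also prove that if a law in this class is a Markov field of finite order, and is still one after a single time step, then it is invariant. The invariant fields of order $m$ form an explicit family with $m+2$ parameters. Order zero gives the generalized inverse Gaussian product laws.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The involution
\begin{equation}\label{F}
F(x,y)=\left(\frac{y(1+\beta xy)}{1+\alpha xy},\ \frac{x(1+\alpha xy)}{1+\beta xy}\right)
\end{equation}
of $(0,\infty)^2$ is the local rule of the discrete KdV equation. Croydon and Sasada \cite{CS} reduced the search for its i.i.d.\ invariant laws to an independence property of $F$, found generalized inverse Gaussian (GIG) solutions, and conjectured that there are no others. Bao and Noack \cite{BN} proved this for positive, twice-differentiable densities, and Letac and Weso{\l}owski \cite{LW} removed the regularity assumptions. Related maps are treated in \cite{SU,KLPW}, and Gyotoku \cite{G} approaches such results through web geometry.

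All of these results concern product laws. The discrete KdV equation, however, has infinitely many conservation laws (see Rasin and Schiff \cite{RS}), and the GIG density uses only two of them. The statistical mechanics of integrable systems rests on the hypothesis that every sufficiently regular invariant state is a \emph{generalized Gibbs ensemble}, whose energy is a linear combination of the known conserved quantities; see Spohn \cite{Sp}. Such ensembles have been constructed for the Toda and Ablowitz--Ladik lattices \cite{Sp,GM}. Invariance of Markov and Gibbs laws has been studied for the box-ball system and related automata \cite{CS2,KN}. The converse assertion, that nothing is missing from the list, is of a different nature. Its classical model is the work of Gurevich and Suhov, beginning with \cite{GS}, who classified stationary Gibbs states of non-integrable particle systems by reducing the problem to additive first integrals.

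In this paper we prove the converse assertion for the discrete KdV equation, within the class of Gibbs laws with continuous potentials of summable variation. We know of no earlier classification for this equation that goes beyond product laws.

\subsection{Main Results}
Throughout, $\alpha,\beta>0$ and $\alpha\ne\beta$. We first define the dynamics and the laws, and then state the theorems.

\medskip
{\bf Discrete KdV dynamics:} Put $k=\sqrt{\beta/\alpha}$ and $\tau=(1-k)/(1+k)$, so that $0<|\tau|<1$. In the coordinates $x=e^q/\sqrt\alpha$, $y=e^\eta/\sqrt\beta$, the map \eqref{F} becomes
\[
(q,\eta)\mapsto\big(\eta-\theta(q+\eta),\ q+\theta(q+\eta)\big),\qquad
\theta(s)=\log\frac{k+e^s}{1+ke^s}=2\artanh\Big(\tau\tanh\frac s2\Big).
\]
The function $\theta$ is odd and bounded, and $0<|\theta'|\le|\tau|$. By contraction, for every $q\in\R^\Z$ there is exactly one pair of sequences $\eta,\tilde q$ with
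\begin{equation}\label{dyn}
\eta_n=q_n+\theta(q_n+\eta_{n-1}),\qquad \tilde q_n=\eta_{n-1}-\theta(q_n+\eta_{n-1}),\qquad n\in\Z.
\end{equation}
We call $\eta$ the \emph{carrier} and define one time step by $Tq=\tilde q$. A law on $\R^\Z$ is \emph{stationary} if it is preserved by the shift $(Sq)_n=q_{n+1}$, and \emph{invariant} if it is preserved by $T$. Sequence spaces carry the product topology, and $\R^N$ is identified with the set of $N$-periodic sequences.

\medskip
{\bf Gibbs law:} A \emph{potential} is a continuous real function $\varphi(q_0,q_1,\dots)$ such that, for some $r\ge1$,
\[
\sum_{j\ge r}\var_j\varphi<\infty,\qquad \var_j\varphi=\sup\{|\varphi(q)-\varphi(\hat q)|:\ q_i=\hat q_i\text{ for }0\le i<j\}.
\]
No growth condition is imposed in the first $r$ variables. A \emph{Gibbs law} for $\varphi$ is a stationary law under which, for each finite interval $J$, the conditional density of $(q_n)_{n\in J}$ given all other entries is proportional to
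\begin{equation}\label{DLR}
\exp\Big(-\sum_{n\in\Z}\big[\varphi(S^nq)-\varphi(S^nq^J)\big]\Big).
\end{equation}
Here $q^J$ is $q$ with the entries in $J$ replaced by $0$. The law is \emph{Markov of order $m$} if $\varphi$ can be taken to depend only on $q_0,\dots,q_m$. This includes every stationary Markov chain of order $m$ with a continuous positive transition density. The \emph{periodic energy} of $\varphi$ is
\[
H_N(q)=\sum_{n=1}^N\varphi(S^nq),\qquad q\in\R^N.
\]

\medskip
{\bf Generalized Gibbs ensemble (GGE):} Put $h_n=q_n+q_{n+1}$ and $a_n=\tanh(h_n/2)$. There are unique analytic self-maps $f_n$ of the unit disc $\D$, the Schur functions of $(a_n)$, such that
\begin{equation}\label{schur}
f_n(z)=\frac{a_n+zf_{n+1}(z)}{1+a_nzf_{n+1}(z)}.
\end{equation}
Define
\[
\ell(q;z)=\log\Big(\cosh\frac{h_0}2+zf_1(z)\sinh\frac{h_0}2\Big)=\sum_{j\ge0}\rho_j(q)z^j .
\]
The function $\rho_j$ depends only on $q_0,\dots,q_{j+1}$. For example,
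\[
\rho_0=\log\cosh(h_0/2),\qquad \rho_1=a_0a_1,\qquad \rho_2=a_0(1-a_1^2)a_2-\tfrac12a_0^2a_1^2 .
\]
We have
\begin{equation}\label{lbound}
|\operatorname{Re}\ell|\le|h_0|/2,\qquad|\operatorname{Im}\ell|\le\pi/2,
\end{equation}
so $\ell(q;\cdot)$ belongs to the space $H^\infty$ of bounded analytic functions on $\D$. For $G\in L^1(\partial\D)$ and $f\in H^\infty$ let $\Lambda_G(f)=\operatorname{Re}\int_{\partial\D}fG$, with normalized arc length, and put $\gamma_j=\Lambda_G(z^j)$. For $\lambda,c\in\R$ set
\begin{equation}\label{gge}
\varphi_{\lambda,c,G}(q)=-\lambda q_0+c\,(\cosh q_0-1)+\Lambda_G\big(\ell(q;\cdot)\big),
\qquad E_N(q)=\sum_{n=1}^N\varphi_{\lambda,c,G}(S^nq).
\end{equation}
These functions are continuous. If $\sum|\gamma_j|<\infty$, then $\Lambda_G(\ell)=\sum\gamma_j\rho_j$. For $c>0$, let $\mu_N$ be the law on $\R^N\subset\R^\Z$ with density proportional to $e^{-E_N}$. A $\mathrm{GGE}(\lambda,c,G)$ is a weak limit point of $\mu_N$ as $N\to\infty$ through odd integers.

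\begin{theorem}\label{t1}
Let $\mu$ be a Gibbs law for a potential $\varphi$. Then $\mu$ is invariant if and only if it is a $\mathrm{GGE}(\lambda,c,G)$ for some $\lambda\in\R$, $c>0$ and $G\in L^1(\partial\D)$. In that case the parameters can be chosen so that $H_N=E_N+N\varphi(0)$ for every $N$, and $\mu_N\to\mu$.
\end{theorem}

The next theorem supplies the \emph{if} part. It also shows that the class in Theorem \ref{t1} contains an infinite-dimensional family of invariant laws.

\begin{theorem}\label{t2}
For all $\lambda\in\R$, $c>0$ and $G\in L^1(\partial\D)$, a $\mathrm{GGE}(\lambda,c,G)$ exists, and every such law is stationary and invariant. If $\sum j|\gamma_j|<\infty$, then there is only one, and it is the unique Gibbs law for the potential $\varphi_{\lambda,c,G}$.
\end{theorem}

\textbf{Remark:} The ensembles do not depend on $\beta$. Hence a Gibbs law that is invariant for one positive $\beta\ne\alpha$ is invariant for all $\beta>0$.

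For Markov laws, invariance need not be assumed. As in the independence characterizations, it is enough that the form of the law survives one application of the map.

\begin{theorem}\label{t3}
Let $\mu$ be Markov of order $m\ge0$. Then $T\mu$ is Markov of some finite order if and only if $\mu$ is the Gibbs law for
\[
-\lambda q_0+c\cosh q_0+\gamma_0\rho_0+\dots+\gamma_{m-1}\rho_{m-1}
\]
for some $c>0$ and $\lambda,\gamma_0,\dots,\gamma_{m-1}\in\R$. In that case $T\mu=\mu$.
\end{theorem}

\textbf{Remark:} For $m=1$, the periodic density in the original variables is proportional to
\[
\prod_n x_n^{\lambda+\gamma_0-1}\,e^{-c'(\alpha x_n+1/x_n)}\,(1+\alpha x_nx_{n+1})^{-\gamma_0},\qquad c'=c/(2\sqrt\alpha).
\]
Setting $\gamma_0=0$ gives the i.i.d.\ $\mathrm{GIG}(\lambda,c'\alpha,c')$ law of \cite{CS} and \cite[Theorem 1.1]{BN}.

Some hypothesis on $\mu$ is needed in Theorem \ref{t1}, since point masses at constant sequences are invariant. We do not treat non-Gibbs laws, the boundary case $\alpha\beta=0$, or the ultra-discrete maps of \cite{BN}.

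\subsection{Structure of the paper}
Section 2 contains the proof of Theorem \ref{t2} and the basic facts about Gibbs laws. In Section 3 we turn invariance into a conservation law, in the spirit of \cite{GS}, and prove Theorem \ref{t3} by extending the mixed-derivative method of \cite{BN}.

That method needs a finite range, so Theorem \ref{t1}, proved in Section 4, requires a different one. A scaling argument shows that a continuous quantity conserved by $T$ is conserved by a whole commuting family of maps. This allows Blaschke products to be moved between the Schur functions of the two halves of a configuration. Density of Blaschke products then reduces the problem to Cauchy's functional equation.

We use the following facts about the Schur algorithm \cite[Section 1.3]{Si}. The coefficient of $z^j$ in $f_0$ is $a_j\prod_{0\le i<j}(1-a_i^2)$ plus a polynomial in $a_0,\dots,a_{j-1}$. It is unchanged if $f_{j+1}$ is replaced in \eqref{schur} by any analytic function bounded by $1$. Every function with real Taylor coefficients and supremum norm less than $1$ equals $f_0$ for exactly one sequence $(a_n)_{n\ge0}$ in $(-1,1)$.

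\section{Proof of Theorem \ref{t2}}

We start with some properties of $T$. Put $s_n=q_n+\eta_{n-1}=\tilde q_n+\eta_n$. Then \eqref{dyn} gives
\begin{equation}\label{hs}
\tilde q_n=q_{n-1}+\theta(s_{n-1})-\theta(s_n),\qquad h_n=s_{n+1}-\theta(s_n),\qquad \tilde h_n=s_n-\theta(s_{n+1}).
\end{equation}
Since $\theta$ is a bounded contraction, for two sequences with $d_n=|q_n-\hat q_n|$ we obtain
\begin{equation}\label{local}
|(Tq)_n-(T\hat q)_n|\le d_{n-1}+C\sum_{j\ge0}|\tau|^j\min\{1,d_{n-j}\}.
\end{equation}
In particular $T$ is continuous and $|(Tq)_n|\le|q_{n-1}|+C$. As $F$ is an involution, $T^{-1}$ is the conjugate of $T$ by the reflection $n\mapsto-n$, and it satisfies the reflected estimates.

Next we write the Lax representation of $F$ (compare \cite{SV}) in a form suited to \eqref{schur}. Let $\sJ=\diag(1,-1)$, $\sX=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\sR(t)=e^{t\sX}$, and
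\begin{equation}\label{L}
\sL(t,z)=\sR(t/2)\diag(z,1)\sR(t/2)=\frac{1+z}2\Big(\sR(t)-\frac{1-z}{1+z}\sJ\Big),\qquad b(z)=\frac{z-\tau}{1-\tau z}.
\end{equation}
Note that $\frac{1-b}{1+b}=\frac1k\cdot\frac{1-z}{1+z}$ and $\sJ\sR(t)=\sR(-t)\sJ$. The definition of $\theta$ gives
\begin{equation}\label{pm}
e^{\pm\tilde q_n}+ke^{\mp\eta_n}=e^{\mp q_n}+ke^{\pm\eta_{n-1}}.
\end{equation}
Expanding the products and using \eqref{pm}, we find
\begin{equation}\label{lax}
\sL(\tilde q_n,z)\,\sL(\eta_n,b(z))=\sL(\eta_{n-1},b(z))\,\sL(q_n,z).
\end{equation}

Matrices act on functions by M\"obius transformations, written $\sM\cdot f$. For a one-sided sequence $w=(w_1,w_2,\dots)$, let $F_w$ be the function $f_0$ associated with $q_0=0$ and $q_n=w_n$, $n\ge1$. It determines $w$. For every analytic $g:\D\to\D$,
\[
F_w\equiv\sL(w_1,z)\cdots\sL(w_n,z)\cdot g\pmod{z^n}.
\]
Hence, if $\tilde w$ is obtained from $w$ and an initial carrier $\eta_0$ by \eqref{dyn}, then \eqref{lax} yields
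\begin{equation}\label{weyl}
F_{\tilde w}=\sL(\eta_0,b)\cdot F_w.
\end{equation}

\begin{lemma}\label{cons}
On $\R^N$, the map $T$ preserves $\sum q_n$, $\sum\cosh q_n$ and $\ell_N(q;z)=\sum_{n=1}^N\ell(S^nq;z)$. For odd $N$ it is an analytic diffeomorphism that preserves Lebesgue measure.
\end{lemma}

\begin{proof}
The carrier is periodic by uniqueness. The first two claims follow from $q_n+\eta_{n-1}=\tilde q_n+\eta_n$ and from the sum of the two identities \eqref{pm}. By \eqref{schur},
\begin{equation}\label{eig}
\sR(h_n/2)\diag(z,1)\binom{f_{n+1}}1=e^{\ell(S^nq;z)}\binom{f_n}1.
\end{equation}
So $\sL(q_1,z)\cdots\sL(q_N,z)$ has eigenvalues $e^{\ell_N}$ and $z^Ne^{-\ell_N}$. By \eqref{lax}, $T$ changes this matrix by a conjugation. Thus $\ell_N$ is preserved for $z$ near $0$, and hence on $\D$.

By \eqref{hs}, the maps $s\mapsto h$ and $s\mapsto\tilde h$ are analytic diffeomorphisms of $\R^N$. Both Jacobians have modulus $1-\prod\theta'(s_n)$. For odd $N$, the map $q\mapsto h$ is a linear bijection.
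\end{proof}

We now compare a Gibbs law $\mu$ with its periodic energy. Write $w=(q_1,\dots,q_N)$, where $N\ge2r$. Let $W_{N,R}\subset\R^N$ be the set on which the first $r$ and the last $r$ entries lie in $[-R,R]$. Let $\cE^j_R$ be the event that the $j$ nearest entries on each side of $[1,N]$ lie in $[-R,R]$. Put
\[
Z_{N,R}=\int_{W_{N,R}}e^{-H_N},\qquad \pi_{N,R}(A)=\frac1{Z_{N,R}}\int_Ae^{-H_N}\quad(A\subset W_{N,R}).
\]
By stationarity, there is $R_0$ such that $\mu(w\in W_{N,R},\,\cE_R^{r+1})\ge\frac12$ for all $R\ge R_0$ and all $N$.

\begin{lemma}\label{comp}
For $R\ge R_0$ we have $Z_{N,R}<\infty$, and there is $C_R$ such that, for all $N\ge2r$ and Borel $A\subset W_{N,R}$,
\begin{equation}\label{cmp}
C_R^{-1}\pi_{N,R}(A)\le\mu(w\in A,\,\cE_R^{r+1})\le\mu(w\in A,\,\cE_R^{r})\le C_R\,\pi_{N,R}(A).
\end{equation}
For $R,R'\ge R_0$, the ratio $Z_{N,R}/Z_{N,R'}$ is bounded away from $0$ and $\infty$. Moreover, $\mu$ is ergodic under $S$.
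\end{lemma}

\begin{proof}
The potential is bounded on any set where its first $r$ arguments are bounded. Take $J=[1,N]$ in \eqref{DLR}, and work on $\{w\in W_{N,R}\}\cap\cE_R^r$. The terms with $n\le0$ have a bounded sum: the last $r$ are bounded, and the others are controlled by the variations. For the same reason, $\sum_{n=1}^N\varphi(S^nq)-H_N(w)$ is bounded. So the conditional density on $W_{N,R}$ equals $e^{-H_N(w)+O_R(1)}$ times a function of the exterior entries. This proves finiteness and \eqref{cmp}. For $R\le R'$, applying \eqref{cmp} with $R'$ and $A=W_{N,R}$ bounds the ratio.

If $\mu^1,\mu^2$ are Gibbs laws for $\varphi$, then \eqref{cmp} with $R\to\infty$ shows that $\mu^1(w\in A_N)\to0$ implies $\mu^2(w\in A_N)\to0$. Suppose that $\mu$ is not ergodic. Then the ergodic averages of some bounded local function have a non-constant limit. This limit does not depend on any finite set of entries, so conditioning it to lie below or above a suitable level gives two Gibbs laws. They violate the implication above.
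\end{proof}

\begin{lemma}\label{ident}
If $c>0$, the sequence $(\mu_N)$ is tight. Suppose that $\mu$ is a Gibbs law with $H_N=E_N+N\varphi(0)$ for all $N$, where $\lambda,c\in\R$ and $G\in L^1(\partial\D)$. Then $c>0$ and $\mu_N\to\mu$.
\end{lemma}

\begin{proof}
By \eqref{lbound}, $|E_N-c\sum\cosh q_n|\le C\sum(1+|q_n|)$. If $c>0$, it follows that the $\mu_N$-expectation of $\exp(\frac c4\sum\cosh q_n)$ is at most $e^{C'N}$. Jensen's inequality and cyclic symmetry then bound the expectation of $\cosh q_0$, which gives tightness.

Now let $\mu$ be as stated. If $c<0$, then $Z_{N,R}=\infty$ for $N>2r$, contrary to Lemma \ref{comp}. Suppose that $c=0$. Choose $R\ge R_0$ with $\mu(|q_0|\le R)>3/4$. For even $N$, let $A_N\subset W_{N,R}$ be the set on which more than half of the entries lie in $[-R,R]$. By ergodicity and \eqref{cmp}, $\pi_{N,R}(A_N)$ is bounded below. Adding $3R(-1)^n$ to each $q_n$ preserves $h$ and $\sum q_n$, hence $E_N$, and it sends $A_N$ to a set $A_N'\subset W_{N,4R}$. By Lemma \ref{comp}, $\mu(w\in A_N')$ is bounded below. But on $A_N'$ more than half of the entries lie outside $[-R,R]$, which contradicts ergodicity. Hence $c>0$.

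For any $A\subset\R^N$, \eqref{cmp} gives $\mu_N(A)\le C_R\,\mu(w\in A)+\mu_N(W_{N,R}^c)$. By tightness, the last term is uniformly small for large $R$. Take for $A$ the event that the cyclic average of a bounded continuous local function differs from its $\mu$-mean by more than $\eps$. Ergodicity gives $\mu_N(A)\to0$, and cyclic symmetry gives $\mu_N\to\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Limit points exist by Lemma \ref{ident}. For odd $N$, the law $\mu_N$ is stationary, and it is invariant by Lemma \ref{cons}. Both properties pass to weak limits because $S$ and $T$ are continuous.

By \eqref{lbound}, $|\rho_j|\le\pi$ for $j\ge1$. So $\sum j|\gamma_j|<\infty$ implies that $\varphi_{\lambda,c,G}$ is a potential, with $r=2$. Fix $J$, and let $U_M$ be the sum in \eqref{DLR} after all entries at distance more than $M$ from $J$ are set to $0$. By summability of the variations, $U_M$ approximates uniformly, as $M\to\infty$, both the full sum and the corresponding energy difference on $\R^N$ for $N>2M+|J|$. The normalized kernel $e^{-U_M}$ is continuous in the exterior entries, by dominated convergence. Letting $N\to\infty$ and then $M\to\infty$ shows that every limit point is a Gibbs law. By Lemma \ref{ident}, every Gibbs law for this potential equals $\lim\mu_N$.
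\end{proof}

\section{Proof of Theorem \ref{t3}}

From now on, potentials are normalized by $\varphi(0)=0$. The next two lemmas are also used in Section 4.

\begin{lemma}\label{energy}
If $\mu$ and $T\mu$ are Gibbs laws for $\varphi$ and $\tilde\varphi$, then their periodic energies satisfy $\tilde H_N\circ T=H_N$ for every $N$.
\end{lemma}

\begin{proof}
Use the same $r$ for both potentials. For a periodic sequence $\omega$, let $e(\omega)$ and $\tilde e(\omega)$ be its energies per site. Fix $\omega$, a number $\eps\in(0,1)$ and a large $R$. For odd $N$ put
\begin{align*}
A&=\{w\in\R^N:|w_j-\omega_j|\le\eps\text{ for }1\le j\le N\},\\
\tilde A&=\{\tilde w\in\R^N:\text{ for some }w\in A,\ |\tilde w_j-(Tw)_j|\le C_1|\tau|^j\text{ for }1\le j\le N\}.
\end{align*}
By \eqref{local}, we can choose $C_1$ and $R'$, independent of $N$, such that $\tilde A\subset W_{N,R'}$ and $T$ maps the event $\{w\in A\}\cap\cE_R^{r+1}$ into $\{w\in\tilde A\}\cap\cE_{R'}^r$. Lemma \ref{comp} then gives
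\begin{equation}\label{ineq}
\frac1{Z_{N,R}}\int_Ae^{-H_N}\le\frac C{\tilde Z_{N,R'}}\int_{\tilde A}e^{-\tilde H_N}.
\end{equation}
By the reflected form of \eqref{local}, the $j$th entry of a point of $T^{-1}\tilde A$ is within $\eps+C(|\tau|^j+|\tau|^{N-j})$ of $\omega_j$. Since $T$ preserves volume, $\tilde A$ has volume at most $C_\eps(2\eps)^N$. Also, $|\tilde w_j-(T\omega)_j|\le C\eps+C|\tau|^j$ on $\tilde A$.

The potentials are uniformly continuous on products of compact intervals. So $H_N/N\to e(\omega)$ on $A$ and $\tilde H_N/N\to\tilde e(T\omega)$ on $\tilde A$, uniformly, as $N\to\infty$ and then $\eps\to0$. Thus \eqref{ineq} implies
\[
\tilde e(T\omega)-e(\omega)\le\liminf_{N\text{ odd}}\frac1N\log\frac{Z_{N,R}}{\tilde Z_{N,R'}}.
\]
The same argument for $T^{-1}$ bounds the left side from below by the $\limsup$. By Lemma \ref{comp}, neither limit depends on $R$ or $R'$. Hence $\tilde e(T\omega)-e(\omega)$ does not depend on $\omega$, and it vanishes at $\omega=0$.
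\end{proof}

We shall use the carrier as a coordinate system. By \eqref{dyn},
\begin{equation}\label{free}
s_n+\theta(s_n)=\eta_{n-1}+\eta_n,\qquad q_n=s_n-\eta_{n-1},\qquad\tilde q_n=s_n-\eta_n.
\end{equation}
Since $s\mapsto s+\theta(s)$ is a diffeomorphism of $\R$, every sequence $\eta$ is a carrier, and $q_n,\tilde q_n$ are smooth functions of $(\eta_{n-1},\eta_n)$. We write $\dot s_n=1/(1+\theta'(s_n))$ and $\ddot s_n$ for the derivatives of $s_n$ with respect to $\eta_{n-1}+\eta_n$. Derivatives of continuous functions are taken in the sense of distributions.

\begin{lemma}\label{one}
Let $\psi,\tilde\psi:\R\to\R$ be continuous, with $\psi(0)=0$. If $\sum\psi(q_n)=\sum\tilde\psi(\tilde q_n)$ on $\R^3$, then $\psi(t)=\tilde\psi(t)=-\lambda t+c(\cosh t-1)$ for some $\lambda,c\in\R$.
\end{lemma}

\begin{proof}
Apply $\partial_{\eta_0}\partial_{\eta_1}$, and write $q=q_1$, $\tilde q=\tilde q_1$. This gives
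\[
\dot s_1(\dot s_1-1)\big(\psi''(q)-\tilde\psi''(\tilde q)\big)+\ddot s_1\big(\psi'(q)-\tilde\psi'(\tilde q)\big)=0.
\]
The first coefficient never vanishes. Since $q-\tilde q=\eta_1-\eta_0$ and $q+\tilde q=s_1-\theta(s_1)$, the pair $(q,\tilde q)$ is a global coordinate system on $\R^2$. The known solution $\psi=\tilde\psi=\cosh$ identifies the ratio of the coefficients. Thus $V=\psi'(q)-\tilde\psi'(\tilde q)$ satisfies
\[
(\partial_q+\partial_{\tilde q})V=\tanh\Big(\frac{q+\tilde q}2\Big)V,\qquad\text{so}\qquad V=\cosh\Big(\frac{q+\tilde q}2\Big)K(q-\tilde q)
\]
for a distribution $K$. Now $\partial_q\partial_{\tilde q}V=0$ gives $K''=K/4$, and therefore
\[
V=c(\sinh q-\sinh\tilde q)+\tilde c(\cosh q+\cosh\tilde q).
\]
Constant sequences are fixed by $T$, so $\psi=\tilde\psi$. Hence $\tilde c=0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The \emph{if} part is contained in Theorem \ref{t2}. For the \emph{only if} part, suppose that $\varphi$ and $\tilde\varphi$ are both functions of $r\ge2$ consecutive entries, which we label $1,\dots,r$. We show that subtracting the same multiple of $\rho_{r-2}$ from both reduces $r$.

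Apply $\partial_{\eta_0}\partial_{\eta_r}$ to the identity of Lemma \ref{energy}, with $N>2r$. Only one term on each side involves both variables. By \eqref{free},
\begin{equation}\label{top}
\theta'(s_1)\,(\partial_1\partial_r\varphi)(q_1,\dots,q_r)=\theta'(s_r)\,(\partial_1\partial_r\tilde\varphi)(\tilde q_1,\dots,\tilde q_r)
\end{equation}
as distributions in $(\eta_0,\dots,\eta_r)$. The pullbacks are defined because both maps to $\R^r$ are surjective submersions. By Lemma \ref{cons}, \eqref{top} also holds with both potentials equal to $\rho_{r-2}$. The coefficient formula for Schur functions gives
\[
\partial_1\partial_r\rho_{r-2}(q_1,\dots,q_r)=\frac14\prod_{j=1}^{r-1}(1-a_j^2)>0.
\]
Let $U$ and $\tilde U$ be the quotients of $\partial_1\partial_r\varphi$ and $\partial_1\partial_r\tilde\varphi$ by this function. Then
\begin{equation}\label{UU}
U(q_1,\dots,q_r)=\tilde U(\tilde q_1,\dots,\tilde q_r).
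\end{equation}

We claim that $U$ is constant. Use the coordinates $\eta=\eta_0$ and $q=(q_1,\dots,q_r)$, and let $\mathcal R=\R[z]/(z^r)$. The map $q\mapsto F_q\bmod z^r$ from $\R^r$ to $\mathcal R$ is triangular with nonzero diagonal derivatives, so it is a local diffeomorphism. Through it, the M\"obius action assigns to each $\xi\in\mathfrak{sl}_2(\mathcal R)$ a vector field $V_\xi$ on $\R^r$. This assignment respects brackets up to sign. The fields $V_\xi$ span every tangent space, since they include the translations of $\mathcal R$.

Put $\zeta=(1-z)/(k(1+z))$ and $t=(1-\zeta^2)^{-1}$. Both are units of $\mathcal R$, because $k\ne1$. By \eqref{L} and \eqref{weyl}, $F_{\tilde q}=(\sR(\eta)-\zeta\sJ)\cdot F_q$. So the field $\partial_\eta-V_{\xi(\eta)}$ annihilates $\tilde q$, where
\[
\xi(\eta)=(\sR(\eta)-\zeta\sJ)^{-1}\sX\sR(\eta)=t\sX+e^\eta\zeta t\,\mathsf E_+-e^{-\eta}\zeta t\,\mathsf E_-,\qquad\mathsf E_\pm=\tfrac12\sJ(1\pm\sX).
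\]
By \eqref{UU}, $V_{\xi(\eta)}U=0$. As $U$ does not depend on $\eta$, it is annihilated by the fields of $t\sX$ and $\zeta t\mathsf E_\pm$, and hence by their iterated brackets. We have $[\sX,\mathsf E_\pm]=\mp2\mathsf E_\pm$ and $[\mathsf E_+,\mathsf E_-]=-\sX$. Since $t'(0)\ne0$, the powers of $t$ span $\mathcal R$. So the brackets generate $\mathcal R\mathsf E_\pm$, and then all of $\mathfrak{sl}_2(\mathcal R)$. This proves the claim.

By \eqref{UU}, $U=\tilde U=\gamma$ for a constant $\gamma$. After we subtract $\gamma\rho_{r-2}$, each potential is annihilated by $\partial_1\partial_r$. It is therefore a continuous function of the first $r-1$ entries plus a continuous function of the last $r-1$ entries. Its periodic energy is that of a potential in $r-1$ variables, and the identity of Lemma \ref{energy} still holds.

By induction and Lemma \ref{one}, $H_N=E_N$ with finitely many nonzero $\gamma_j$. If $j$ is the largest index with $\gamma_j\ne0$, then $\partial_{q_0}\partial_{q_{j+1}}H_N\ne0$ for large $N$. This forces $j<m$. Lemma \ref{ident} and Theorem \ref{t2} finish the proof.
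\end{proof}

\section{Proof of Theorem \ref{t1}}

Let $\mu$ be an invariant Gibbs law for $\varphi$, with $\varphi(0)=0$. By Lemma \ref{energy}, each $H_N$ is a continuous function with $H_N\circ T=H_N$. Our aim is to deduce that $H_N=E_N$.

\subsection{From one map to a commuting family}
For $\sigma\in(-1,1)$, let $T_\sigma$ and $b_\sigma$ be the maps $T$ and $b$ with $\tau$ replaced by $\sigma$. The sequences that vanish at all sites $n\le0$ are preserved by $T_\sigma$, and on them \eqref{weyl} reads
\begin{equation}\label{mult}
F_{T_\sigma w}=b_\sigma F_w.
\end{equation}
Shifts of such sequences are dense in $\R^\Z$, so all the $T_\sigma$ commute.

Fix an odd $N\ge3$, and define vector fields on $\R^N$ by $Y_\sigma=(DT_\sigma)^{-1}\partial_\sigma T_\sigma$. By commutativity they are preserved by every $T_{\sigma'}$, they commute with each other, and $\partial_\sigma T_\sigma=Y_\sigma\circ T_\sigma$.

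The field $Y_\sigma$ extends holomorphically to $\sigma\in\D$, jointly analytically in $(\sigma,q)$. To see this, put $t_n=\tanh(s_n/2)$. By \eqref{hs}, $t_{n+1}=(a_n+\sigma t_n)/(1+a_n\sigma t_n)$. For $\sigma\in\D$ this recursion has a unique periodic solution in $\D$. The multiplier of the period map at this solution is
\[
\Pi=\prod_{n=1}^N\theta'(s_n)=\prod_{n=1}^N\frac{\sigma(1-t_n^2)}{1-\sigma^2t_n^2},
\]
and $|\Pi|<1$ by the Schwarz lemma. So the $t_n$ are analytic in $(\sigma,q)$. Differentiating \eqref{hs} expresses $Y_\sigma$ rationally in $\sigma$ and the $t_n$, with only $1-\sigma^2t_n^2$ and $1-\Pi$ in the denominators. This gives the extension.

By Lemma \ref{cons} and analytic continuation, every $Y_\sigma$ annihilates $\sum q_n$ and $\sum\cosh q_n$. In particular, all flows used below are complete.

\begin{lemma}\label{mautner}
For every $\sigma\in\D$ we have $Y_\sigma H_N=0$ in the sense of distributions. In particular, $H_N\circ T_\sigma=H_N$ for all $\sigma\in(-1,1)$.
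\end{lemma}

\begin{proof}
The argument is a version of Mautner's lemma \cite{M}, applied to the scaling symmetry of Hirota's form \cite{H} of the equation.

\emph{The scaling.} For the map $T_\sigma$, put $k=(1-\sigma)/(1+\sigma)$, $\delta=1-k^2=4\sigma/(1+\sigma)^2$, and
\[
u_n(q)=e^{q_{n+1}}+e^{-q_n},\qquad p_n=e^{q_n}+ke^{-\eta_{n-1}}=e^{-\tilde q_n}+ke^{\eta_n}.
\]
From \eqref{dyn} and \eqref{pm} we get $e^{-q_n}-ke^{-\eta_n}=e^{\tilde q_n}-ke^{\eta_{n-1}}=\delta/p_n$. Hence
\begin{equation}\label{hirota}
u_n(q)=p_{n+1}+\delta/p_n,\qquad u_n(\tilde q)=p_n+\delta/p_{n+1}.
\end{equation}
These equations are preserved by $(u,p,\delta)\mapsto(e^\eps u,e^\eps p,e^{2\eps}\delta)$. The first one determines $p$ locally from $(u,\delta)$, because $\delta/p_n^2=e^{\eta_{n-1}-\eta_n}\theta'(s_n)$ and so $\prod(\delta/p_n^2)=\Pi\ne1$.

The Jacobian of $q\mapsto u$ is $\pm2\sinh\sum q_n$. So on $\{\sum q_n\ne0\}$ there is a local flow $\Sigma_\eps$ with $u(\Sigma_\eps q)=e^\eps u(q)$. Define $\sigma(\eps)$ by $\delta(\sigma(\eps))=e^{2\eps}\delta(\tau)$. Since $\tau\ne0$, the variable $\eps$ is an analytic coordinate near $\sigma=\tau$.

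Consider a compact set $\mathcal K=\{\sum q_n=\kappa,\ \sum\cosh q_n\le C\}$ with $\kappa\ne0$. It is preserved by all the $T_\sigma$ and by their flows. Local uniqueness of $p$ given $(u,\delta)$, and of $q$ given $u$, turns the symmetry of \eqref{hirota} into
\begin{equation}\label{conj}
T_{\sigma(\eps+\eps')}\circ\Sigma_\eps=\Sigma_\eps\circ T_{\sigma(\eps')}\qquad\text{on }\mathcal K,\text{ for small }\eps,\eps'.
\end{equation}
Put $X_\eps=\sigma'(\eps)Y_{\sigma(\eps)}$ and $X^{(j)}_\eps=\partial_\eps^jX_\eps$. Differentiating \eqref{conj} in $\eps'$ shows that $\Sigma_{-\eps}$ carries trajectories of $X_\eps^{(j)}$ in $\mathcal K$ to trajectories of $X_0^{(j)}$.

\emph{The limit.} Let $\Delta(\eps)=\sup_{\mathcal K}|H_N\circ\Sigma_{-\eps}-H_N|$, which tends to $0$ with $\eps$. By \eqref{conj}, $H_N\circ\Sigma_{-\eps}$ is invariant under $T_{\sigma(\eps)}$ on $\mathcal K$. So for \emph{every} integer $n$,
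\[
\sup_{\mathcal K}\big|H_N\circ T_{\sigma(\eps)}^nT^{-n}-H_N\big|\le2\Delta(\eps).
\]
By commutativity, $T_{\sigma(\eps)}^nT^{-n}$ is the time-one map of the field $n\int_0^\eps X_{\eps'}\,d\eps'$. Take $n=\lfloor t/\eps\rfloor$ and let $\eps\to0$. We find that $H_N$ is invariant under the flow of $X_0$ on $\mathcal K$. The union of the sets $\mathcal K$ is dense, so this holds on $\R^N$.

Suppose now that $H_N$ is invariant under the flow of $X_0^{(j)}$. Then $H_N\circ\Sigma_{-\eps}$ is invariant on $\mathcal K$ under the flow of $X_\eps^{(j)}$. As before, the flow of $X_\eps^{(j)}-X_0^{(j)}$ changes $H_N$ on $\mathcal K$ by at most $2\Delta(\eps)$, at all times. Running it for time $t/\eps$ and letting $\eps\to0$ gives invariance under the flow of $X_0^{(j+1)}$.

Thus $X_0^{(j)}H_N=0$ for all $j$. When paired with a test function, $Y_\sigma H_N$ is a holomorphic function of $\sigma\in\D$ whose Taylor series at $\tau$ vanishes. It is therefore zero.
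\end{proof}

\subsection{Reflecting zeros}
We identify a finite word $w=(w_1,\dots,w_n)$ with the sequence obtained by padding it with zeros. By \eqref{L},
\begin{equation}\label{M}
\sM_w=\sL(w_1,z)\cdots\sL(w_n,z)=\begin{pmatrix}Q_w^*&P_w\\P_w^*&Q_w\end{pmatrix},\qquad\det\sM_w=z^n.
\end{equation}
Here $P_w,Q_w$ are real polynomials of degree at most $n$, we write $P^*(z)=z^nP(1/z)$, and $P_w(-1)=0$. Appending zeros to $w$ does not change $P_w$ or $Q_w$. By \eqref{eig},
\begin{equation}\label{Q}
F_w=P_w/Q_w,\qquad\log Q_w=\sum_{j\in\Z}\ell(S^jw;\cdot).
\end{equation}
Thus $Q_w$ has no zeros in $\overline\D$, $Q_w(0)>0$, and $|Q_w|^2=1+|P_w|^2$ on $\partial\D$. These properties determine $Q_w$ from $|P_w|$, through the Poisson integral of $\log|Q_w|$.

The next lemma is a form of layer stripping for the nonlinear Fourier transform \cite{TT}.

\begin{lemma}\label{strip}
The map $w\mapsto P_w$ is a bijection from $\R^n$ onto the real polynomials of degree at most $n$ that vanish at $-1$. Its inverse $P\mapsto w[P]$ is real analytic.
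\end{lemma}

\begin{proof}
The Poisson integral and the Schur algorithm recover $w$ from $P_w$ analytically. For surjectivity, take such a polynomial $P$. The Fej\'er--Riesz theorem gives a real polynomial $Q$ of degree at most $n$ with the three properties above. Form the matrix $\sM$ as in \eqref{M}, and choose $w_1$ with $\tanh(w_1/2)=P(0)/Q(0)$. Since $\det\sM(0)=0$, the first row of $\sR(-w_1/2)\sM$ vanishes at $0$. So $\sL(w_1,z)^{-1}\sM$ is a polynomial matrix. It inherits the symmetry $z^n\sX\sM(1/z)\sX=\sM(z)$, with $n-1$ in place of $n$, and it is diagonal at $-1$. By the Schwarz lemma, its lower right entry has no zeros in $\overline\D$ and is positive at $0$. We conclude by induction, since for $n=0$ the matrix is the identity.
\end{proof}

For a monic polynomial $\chi$ of degree $d$, put $\chi^*(z)=z^d\chi(1/z)$.

\begin{lemma}\label{flip}
Let $\chi$ be real and monic with all zeros in $\D$, and let $P$ be a real polynomial with $P(-1)=0$. For all large odd $N$, regarding the words as elements of $\R^N$,
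\[
H_N(w[\chi^*P])=H_N(w[\chi P]).
\]
\end{lemma}

\begin{proof}
It suffices to treat linear and quadratic $\chi$. Let $\chi=z-\sigma$. The two words have the same polynomial $Q$. So \eqref{mult} shows that $T_\sigma$ maps the first to the second, both padded with zeros. At site $N+1$, \eqref{dyn} gives $\eta_N=\theta(\eta_N)$, so $\eta_N=0=\eta_0$. Therefore $T_\sigma w[\chi^*P]=w[\chi P]$ also holds in $\R^N$, and Lemma \ref{mautner} applies.

The real quadratics $\chi=z^2+e_1z+e_2$ with both zeros in $\D$ form an open triangle containing $z^2$. Put $\chi_t=z^2+t(e_1z+e_2)$ for $0\le t\le1$, and define
\[
V_t=-\frac1{2\pi i}\oint Y_\sigma\,\frac{\partial_t\chi_t(\sigma)}{\chi_t(\sigma)}\,d\sigma,
\]
where the contour is a circle in $\D$ surrounding the zeros. This is a real vector field that annihilates $H_N$ and $\sum\cosh q_n$. Let $\Phi_\chi$ be $T_0^2$ followed by the flow of $V_t$ from $t=0$ to $t=1$. Then $H_N\circ\Phi_\chi=H_N$, and $\Phi_\chi(q)$ is real analytic in $(\chi,q)$.

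If $e_2<0$, the zeros $\sigma_1(t),\sigma_2(t)$ of $\chi_t$ are real and simple for $t>0$, and $V_t=\dot\sigma_1Y_{\sigma_1}+\dot\sigma_2Y_{\sigma_2}$. So $\Phi_\chi=T_{\sigma_1(1)}T_{\sigma_2(1)}$, and the linear case gives
\[
\Phi_\chi(w[\chi^*P])=w[\chi P].
\]
By Lemma \ref{strip}, both sides are real analytic in $\chi$. The identity therefore holds on the whole triangle.
\end{proof}

\subsection{The interaction across a cut}
For a finite word, define
\[
D(w)=\sum_{n\in\Z}\varphi(S^nw)=\lim_{N\to\infty}H_N(w,0,\dots,0).
\]
Convergence and the second equality follow from summability of the variations. By Lemma \ref{flip},
\begin{equation}\label{Dflip}
D(w[\chi^*P])=D(w[\chi P]).
\end{equation}
Let $\bar v$ be the reversal of the word $v$, and write concatenation as juxtaposition. Set
\begin{align*}
I(v,w)&=D(\bar vw)-D(\bar v)-D(w)\\
&=\sum_{j\ge1}\big[\varphi(v_j,\dots,v_1,w)-\varphi(v_j,\dots,v_1,0,0,\dots)-\varphi(\underbrace{0,\dots,0}_{j},w)\big].
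\end{align*}
The $j$th term has modulus at most $2\var_j\varphi$, so $I$ extends continuously to pairs of one-sided sequences.

Let $H^\infty_\R$ be the space of functions in $H^\infty$ with real Taylor coefficients, and let $\cS$ be its open unit ball. Each $f\in\cS$ equals $F_v$ for a unique sequence $v$, so we may write $I(f,g)$ for $f,g\in\cS$. This function is continuous under locally uniform convergence within $\cS$, and $I(f,0)=I(0,g)=0$.

\begin{lemma}\label{inter}
There is $G\in L^1(\partial\D)$ such that $I(f,g)=\Lambda_G(\log(1+fg))$ for all $f,g\in\cS$.
\end{lemma}

\begin{proof}
\emph{Step 1: $I(f,g)$ depends only on $fg$.} The matrices $\sL$ are symmetric, so $\sM_{\bar vw}=\sM_v^{\mathsf T}\sM_w$. Thus
\begin{equation}\label{concat}
P_{\bar v}=P_v^*,\quad Q_{\bar v}=Q_v,\quad P_{\bar vw}=Q_v^*P_w+P_v^*Q_w,\quad Q_{\bar vw}=Q_vQ_w(1+F_vF_w).
\end{equation}
Let $\chi$ be as in Lemma \ref{flip}, of degree $d$, and let $B=\chi/\chi^*$. For real polynomials $P_1,P_2$ vanishing at $-1$, take words of a common large length $n$:
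\[
v=w[\chi P_1],\quad w=w[\chi^*P_2],\qquad v'=w[\chi^*P_1],\quad w'=w[\chi P_2].
\]
Then $Q_v=Q_{v'}$ and $Q_w=Q_{w'}$. Put $P_3=z^{n-d}P_1(1/z)$ and $P_4=Q_v^*P_2+P_3Q_w$. By \eqref{concat},
\[
P_{\bar v}=\chi^*P_3,\quad P_{\bar v'}=\chi P_3,\qquad P_{\bar vw}=\chi^*P_4,\quad P_{\bar v'w'}=\chi P_4.
\]
Three applications of \eqref{Dflip} give $I(v,w)=I(v',w')$. With $f=F_{v'}$ and $g=F_w$, this says
\begin{equation}\label{B}
I(Bf,g)=I(f,Bg).
\end{equation}

The functions $f,g$ obtained in this way are locally uniformly dense in $\cS$. Indeed, the functions of finite words are dense. Any numerator $P$ is the uniform limit on $\overline\D$ of the polynomials $\chi^*PP^{(j)}$, where $P^{(j)}$ are the Taylor polynomials of $1/\chi^*$. The corresponding denominators converge locally uniformly, by the Poisson integral. Hence \eqref{B} holds for all $f,g\in\cS$.

The functions $\chi/\chi^*$ are exactly the real finite Blaschke products with value $1$ at $1$. Every element of $\cS$ is a locally uniform limit of such products: stop its Schur recursion with the constant $1$. So \eqref{B} holds for every $B\in\cS$ as well. For a constant $\varrho\in(\|f\|_\infty,1)$ it follows that $I(f,g)=I(\varrho,fg/\varrho)$. Hence
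\[
I(f,g)=\Psi(fg)
\]
for a function $\Psi$ on $\cS$, with $\Psi(0)=0$. On each ball of radius less than $1$, $\Psi$ is continuous under locally uniform convergence.

\emph{Step 2: M\"obius transformations cross the cut.} Call a matrix $\sM$ \emph{admissible} if $\sM$ and $\sM^{\mathsf T}$ map $\cS$ into itself and
\[
I(\sM\cdot f,g)-I(f,\sM^{\mathsf T}\cdot g)
\]
is a function of $f$ plus a function of $g$. The last condition means that all mixed second differences vanish, so it passes to limits. Products of admissible matrices are admissible. By \eqref{B}, $\diag(\varrho,1)$ is admissible for $0<\varrho<1$.

Fix $\sigma\in(-1,1)$ and $\eta_0\in\R$, and put $\sM=\sL(\eta_0,b_\sigma)$. Extend $\eta_0$ to any finitely supported carrier for $T_\sigma$. By \eqref{free}, $q$ and $\tilde q$ are finitely supported. Periodizing the carrier and using Lemma \ref{mautner} gives $D(q)=D(\tilde q)$. Cut both sequences between sites $0$ and $1$, writing $q=\bar vw$ and $\tilde q=\bar v'w'$. By \eqref{weyl} and its reflection, $F_{w'}=\sM\cdot F_w$ and $F_v=\sM\cdot F_{v'}$. So
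\[
I(\sM\cdot F_{v'},F_w)-I(F_{v'},\sM\cdot F_w)=\big[D(\bar v')-D(\bar v)\big]+\big[D(w')-D(w)\big].
\]
The first bracket depends only on $(\eta_n)_{n<0}$, and the second only on $(\eta_n)_{n>0}$. By choosing these two halves of the carrier, we can prescribe arbitrary initial segments of $v'$ and $w$ independently. By continuity, $\sM$ is admissible. As $\sigma\to-1$ we have $b_\sigma\to1$ locally uniformly. Hence $\sL(\eta_0,1)=\sR(\eta_0)$ is admissible.

Now take constants $\varrho>0$ and $\kappa\in\R$ with $|\kappa|+\varrho<1$. The map $z\mapsto\kappa+\varrho z$ sends $\D$ onto a hyperbolic disc with real centre. So its matrix is a scalar multiple of $\sR(t_1)\diag(\varrho',1)\sR(t_2)$ for some $t_1,t_2\in\R$ and $\varrho'\in(0,1)$, and it is admissible. Its transpose acts by $g\mapsto\varrho g/(1+\kappa g)$. Taking the mixed difference with base point $(0,0)$ gives
\begin{equation}\label{cauchy}
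\Psi\big((\kappa+\varrho f)g\big)=\Psi(\kappa g)+\Psi\Big(\frac{\varrho fg}{1+\kappa g}\Big),\qquad f,g\in\cS.
\end{equation}

\emph{Step 3: solving \eqref{cauchy}.} Put $\Theta(\xi)=\Psi(e^\xi-1)$. Take $\kappa=\frac12$ and $\varrho=\frac14$. If $\xi\in H_\R^\infty$ is close in norm to $\xi_0=\log\frac54$ and $\nu\in H^\infty_\R$ is small, then
\[
g=2(e^\xi-1),\qquad f=4e^\xi(e^\nu-1)/g
\]
belong to $\cS$, and \eqref{cauchy} reads $\Theta(\xi+\nu)=\Theta(\xi)+\Theta(\nu)$. Evaluating $\Theta(\xi_0+\nu_1+\nu_2)$ in two ways shows that $\Theta$ is additive near $0$. Being continuous, it agrees near $0$ with a bounded linear functional $\Lambda$ on $H_\R^\infty$.

Every element of $\cS$ can be written as $\kappa_0g$ with $0<\kappa_0<1$ and $g\in\cS$. Apply \eqref{cauchy} with $\varrho=(1-\kappa_0)/2$ and a small constant $f$, increasing $\kappa$ from $0$ to $\kappa_0$ in small steps. Each increment of $\Psi(\kappa g)$ equals the increment of $\Lambda(\log(1+\kappa g))$. Hence $\Psi=\Lambda(\log(1+\cdot))$ on all of $\cS$.

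By the continuity of $\Psi$, the functional $\Lambda$ is continuous along bounded, locally uniformly convergent sequences. Its complex linear extension to $H^\infty$ is therefore weak-$*$ sequentially continuous. On the dual of a separable Banach space, such a functional is weak-$*$ continuous, by the Krein--\v Smulian theorem \cite[Section V.12]{Co}. Since $H^\infty$ is the dual of a quotient of $L^1(\partial\D)$, we get $\Lambda=\Lambda_G$ for some $G\in L^1(\partial\D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The \emph{if} part is Theorem \ref{t2}. For the \emph{only if} part, take $G$ from Lemma \ref{inter}. By \eqref{concat}, the function $D(w)-\Lambda_G(\log Q_w)$ is additive under concatenation. So there is a continuous $\psi:\R\to\R$, with $\psi(0)=0$, such that
\begin{equation}\label{final}
D(w)=\Lambda_G(\log Q_w)+\sum_j\psi(w_j)
\end{equation}
for every finite word $w$.

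Let $q\in\R^N$, with $N$ arbitrary, and let $w$ consist of $n$ periods of $q$. Summability of the variations gives $D(w)/n\to H_N(q)$ as $n\to\infty$. By \eqref{Q} and \eqref{lbound}, $n^{-1}\log Q_w$ is bounded in $H^\infty$, and its Taylor coefficients converge to those of $\ell_N(q;\cdot)$. It therefore converges weak-$*$, and \eqref{final} gives
\[
H_N(q)=\Lambda_G\big(\ell_N(q;\cdot)\big)+\sum_{j=1}^N\psi(q_j).
\]
Both $H_N$ and $\ell_N$ are preserved by $T$, so the last sum is too. Lemma \ref{one} gives $\psi(t)=-\lambda t+c(\cosh t-1)$, that is, $H_N=E_N$ for all $N$. By Lemma \ref{ident}, $c>0$ and $\mu_N\to\mu$. Hence $\mu$ is a $\mathrm{GGE}(\lambda,c,G)$.
\end{proof}

\end{document}
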